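# GibbsMiss networks: approximating the Bayes predictor beyond Gaussian self-masking

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian linear model with values missing at random, NeuMiss networks approach the Bayes predictor at the rate $(1-\nu)^{2\ell}$ in the depth $\ell$, where $\nu$ is the smallest eigenvalue of the normalized covariance. This guarantee leaves out the usual Missing Not At Random (MNAR) models, whose Bayes predictor is a ratio of high-dimensional integrals. We extend it to **every log-concave self-masking mechanism**, including probit, logistic and censoring, to multivariate probit selection, and to Lipschitz responses. The network unrolls a solver for a Gibbs sampler with frozen noise. With $d$ features and $K\gtrsim\nu^{-1}\log(d/\nu)$ channels, its excess risk is $O\big(d\,e^{-2\sqrt{2\nu}\,\ell}+1/(\nu K)\big)$, with **constants independent of the mechanism**. For a linear response under Gaussian self-masking or missingness at random, the second term disappears. We show that this **characterizes Gaussian self-masking**: under standard complexity hypotheses, no other non-constant self-masking function admits predictors of size polynomial in $d$ and $\log(1/\epsilon)$ with excess risk $\epsilon$. Without log-concavity, even polynomial rates can fail.

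## 1 Introduction

Measurements are often missing because of their own value: a concentration falls below a detection limit, or a high income goes unreported. Such data are Missing Not At Random (MNAR), as opposed to Missing At Random (MAR) or Completely At Random (MCAR) [23]. They are commonly modeled by censoring, by probit or logistic self-masking, or by Gaussian selection [12].

With $d$ features, the Bayes predictor consists of $2^d$ functions, one per missing pattern [16]. Fitting them separately has a cost governed by the distribution of the patterns [4]. Risk bounds for deep networks exist under arbitrary mechanisms, but they control the approximation error through assumptions on the Bayes predictor itself [19].

Le Morvan et al. [14] obtained a small network directly from the data model. Their NeuMiss architecture unrolls a Neumann series for Gaussian conditioning, and its error decays exponentially with depth in M(C)AR settings. For Gaussian self-masking, their argument requires certain conditional covariances to be nearly diagonal. For probit self-masking, the evidence is experimental, as it is for the extension to nonlinear responses [15].

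This paper extends their approximation theorem to MNAR data, and determines when exponential convergence survives. Specifically:

- We show that NeuMiss networks are in general **inconsistent at every depth** under non-Gaussian self-masking (Proposition 2.1).
- We give an architecture that reaches excess risk $\epsilon$ with **depth $O(\nu^{-1/2}\log(d/\epsilon))$ and width nearly linear in $d$**, for all log-concave self-masking mechanisms and for Gaussian selection. This is the main result (Proposition 3.1).
- For MAR data and Gaussian self-masking, it reduces to a network of width $d$ whose only nonlinearity is multiplication by the mask. Its rate is faster than that of [14], with no condition of near-diagonality (Proposition 3.2).
- We prove that **every non-Gaussian self-masking function** makes accurate prediction as hard as computing permanents (Proposition 4.2). We also show that general self-masking can encrypt the response (Proposition 4.3).

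## 2 Bayes predictors when missingness depends on the missing values

**Notations.** As in [14], $M\in\{0,1\}^d$ is the mask, with $M_j=1$ when $X_j$ is missing. The sets $obs$ and $mis$ index the observed and missing entries, and $\widetilde X=(X_{obs},M)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\Phi$ for the standard normal distribution function.

### 2.1 Problem statement: approximating the Bayes predictor

We consider a square-integrable response such that
$$\mathbb E[Y\mid X,M]=F(X),\qquad F\text{ is }L\text{-Lipschitz}.\tag{1}$$
The linear model is the case $F(x)=\beta_0+\langle\beta,x\rangle$, with $L=\|\beta\|$. The Bayes predictor is $f^\star=\mathbb E[F(X)\mid\widetilde X]$, and the excess risk of $f$ is $\mathcal E(f)=\mathbb E[(f-f^\star)^2]$.

**Assumption 1 (Gaussian data).** $X\sim\mathcal N(\mu,\Sigma)$, and the spectrum of $\Sigma$ lies in $[\nu,1]$, with $0<\nu<1$.

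For the linear model and M(C)AR data, [14, Proposition 3.1] states that the order-$\ell$ Neumann approximation $f^\star_\ell$, initialized at a matrix $S^{(0)}$, satisfies
$$\mathcal E(f^\star_\ell)\le\frac{(1-\nu)^{2\ell}\|\beta\|^2}{\nu}\,\mathbb E\big\|Id-S^{(0)}_{obs}\Sigma_{obs}\big\|^2.\tag{2}$$
This is the bound we improve. Under MAR, it needs an additional factor of order $d$ (Supplementary materials, B).

### 2.2 The law of the missing entries under log-concave mechanisms

A mechanism is *self-masking* if the $M_j$ are independent given $X$, with $P(M_j=1\mid X)=g_j(X_j)$. We call $g_j$ *Gaussian* if it is almost everywhere equal to a constant or to a multiple of a normal density. Our main result holds under either of the next two assumptions.

**Assumption 2 (Log-concave masking).** There are measurable functions $h_m\ge0$, and log-concave functions $g_j:\mathbb R\to[0,1]$ with $\int g_j>0$, such that
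$$P(M=m\mid X)=h_m(X_{obs(m)})\prod_{j\in mis(m)}g_j(X_j).$$

**Assumption 3 (Gaussian selection).** $M_j=\mathbb 1_{U_j>0}$, where $(X,U)\in\mathbb R^{2d}$ is Gaussian and the spectrum of its covariance lies in $[\nu,1]$.

**Scope of the assumptions.** Taking $g_j=1$ in Assumption 2 gives all MAR mechanisms. Taking $h_m=\prod_{j\in obs}(1-g_j)$ gives Gaussian, probit and logistic self-masking, as well as censoring. A feature that is never missing is handled through $h_m$. Assumption 3 lets each $M_j$ depend on all features, observed or not.

Under Assumption 2, let $Z=X-\mu$ and $D=d$. Under Assumption 3, let $Z=(X-\mu,U-\mathbb EU)$, $D=2d$ and $g_j=1$. Set $Q=\mathrm{Cov}(Z)^{-1}$ and $\bar F(z)=F(\mu+z_{1:d})$. By Bayes' rule, the law of $Z$ given $\widetilde X$ is
$$\pi(dz)\propto e^{-z^\top Qz/2}\prod_{j=1}^D\lambda_j(dz_j).\tag{3}$$
Here $\lambda_j$ is the Dirac mass at $X_j-\mu_j$ if $j\in obs$, and has density $g_j(\mu_j+\cdot)$ if $j\in mis$. Under Assumption 3, $\lambda_{d+j}$ is Lebesgue measure on the half-line specified by $M_j$.

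A NeuMiss network is affine in $X_{obs}$ on each pattern, whatever its depth and weights. This is too restrictive for (3).

**Proposition 2.1 (Affine predictors are inconsistent).** *Consider the linear model under Assumption 1, with self-masking such that each feature is missing with probability in $(0,1)$. Suppose that for some $j$, $\beta_j\neq0$, $X_j$ is not independent of the other features, and $g_j$ is not Gaussian. Then $\inf_f\mathcal E(f)>0$, where $f$ ranges over the predictors that are affine on each pattern.*

This is a variant of the classical link between affine posterior means and conjugacy [7]. All proofs are in the Supplementary materials (A).

## 3 GibbsMiss networks: unrolling a sampler instead of a series

### 3.1 Insight: separating the covariance from the mechanism

In (3), the matrix $Q$ is shared by all inputs, and each $\lambda_j$ involves a single feature. A Gaussian auxiliary variable separates the two [1, 20]. Let
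$$q=1-\nu,\qquad G=Id-\nu Q,\qquad\text{so that}\quad 0\preceq G\preceq q\,Id.$$
Let $\phi_j(u,\zeta)$ be the quantile of order $\Phi(\zeta)$ of the one-dimensional law
$$\lambda_j^u(dz)\propto e^{-(z-u)^2/(2\nu)}\lambda_j(dz).$$
For independent standard Gaussian vectors $\xi_t,\zeta_t\in\mathbb R^D$, the recursion
$$u_t=Gz_{t-1}+b_t,\qquad b_t=(\nu G)^{1/2}\xi_t,\qquad z_{t,j}=\phi_j(u_{t,j},\zeta_{t,j})\tag{4}$$
is a Gibbs sampler that leaves $\pi$ exactly invariant. It has no discretization bias, and none of the variational error that arises when unrolling mean-field inference [21].

Samplers of this kind relax in about $1/\nu$ steps [3], so one layer per step would be no faster than the Neumann series. We instead lay time along the *width* of the network. We freeze the noise $\omega=(\xi_t,\zeta_t)_{t\le K}$, impose $z_0=z_K$, and use depth to solve for all $K$ states at once. With $(Az)_t=Gz_{t-1}$ and indices modulo $K$, the system reads
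$$u=Az+b,\qquad z=\phi(u,\zeta),\qquad u,z\in\mathbb R^{KD}.\tag{5}$$

Solving for a whole trajectory is the principle of parallel sampling [2, 10, 25]. The guarantees of [2, 25] require smooth potentials and a number of rounds linear in the condition number. We use Peaceman–Rachford splitting [18], which needs no smoothness. It has previously been used to evaluate equilibrium networks [24].

### 3.2 Network architecture: the mask selects the activation

Set
$$c=\sqrt{1-q^2},\qquad r=\frac{q}{1+c}.$$
Then $r<1-\nu$. Also $r\le e^{-\sqrt{2\nu}}$, because $(r+r^{-1})/2=1/q\ge e^\nu\ge\cosh\sqrt{2\nu}$.

**Activations.** Unit $(t,j)$ applies the scalar function $\chi$ defined by
$$\chi\big(u-(1-c)\phi_j(u,\zeta_{t,j})\big)=(1+c)\phi_j(u,\zeta_{t,j})-u,\qquad u\in\mathbb R.\tag{6}$$
This function is well defined and 1-Lipschitz (Lemma 3). If $X_j$ is observed, it is the reflection $\chi(p)=2c(X_j-\mu_j)-p$. If $X_j$ is missing, it is a fixed function determined by $g_j$, $\mu_j$, $\nu$ and $\zeta_{t,j}$.

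**Layers.** All layers and all patterns share the weights
$$W=\big((1+c)Id-A\big)^{-1}\big(A-(1-c)Id\big),\qquad b'=2c\big((1+c)Id-A\big)^{-1}b.$$
The GibbsMiss network of order $\ell$ with $K$ channels starts from $p^{(0)}=0$ and computes
$$p^{(k)}=W\chi(p^{(k-1)})+b',\qquad z^{(\ell)}=\frac{p^{(\ell)}+\chi(p^{(\ell)})}{2c},\qquad f_{\ell,K}=\frac1K\sum_{t=1}^K\bar F(z_t^{(\ell)}).\tag{7}$$
Each channel thus carries one imputation. In the linear model, the last step is an affine readout. The matrix $W$ is determined by $\nu$ and the $D\times D$ matrix $G$. Once $G$ is diagonalized, multiplying by $W$ costs $O(KD^2)$ operations.

### 3.3 An error bound that does not depend on the mechanism

**Proposition 3.1 (Main result).** *Assume (1), Assumption 1, and either Assumption 2 or Assumption 3. Let $\omega$ be standard Gaussian. For all $\ell\ge0$ and $K\ge\nu^{-1}\log(5D/\nu)$,*
$$\mathbb E_\omega\,\mathcal E(f_{\ell,K})\le L^2\Big(12\,D\,r^{2\ell}+\frac{4}{\nu K}\Big).\tag{8}$$
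*In particular, some fixed $\omega$ gives a deterministic network satisfying this bound.*

Excess risk $\epsilon L^2$ is therefore reached as soon as
$$\ell\ge\frac{\log(24D/\epsilon)}{2\sqrt{2\nu}},\qquad K\ge\frac1\nu\max\Big\{\frac8\epsilon,\ \log\frac{5D}\nu\Big\}.$$
The missing rates, the number of patterns and the steepness of the $g_j$ play no role.

### 3.4 Link with NeuMiss networks

When the $g_j$ are Gaussian, the activations are affine, with coefficients selected by $M_j$. The only nonlinearity is then the multiplication by the mask introduced in [14]. For MAR data and $\omega=0$,
$$\chi(p)=(2M-1)\odot p+2c\,(1-M)\odot(X-\mu).$$

**Proposition 3.2 (One channel suffices for Gaussian masking).** *Consider the linear model under Assumptions 1 and 2, with every $g_j$ Gaussian. With $K=1$ and $\omega=0$,*
$$\mathcal E(f_{\ell,1})\le d\,\|\beta\|^2r^{2\ell}.$$
*Under MCAR, $\mathcal E(f_{\ell,1})\le\|\beta\|^2r^{2\ell}$.*

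For $\nu=0.01$, the base $1-\nu=0.99$ of (2) becomes $r<0.87$. Square-root acceleration is classical for linear problems, and the MAR iteration is close to the Eyre–Milton scheme for composite materials [8]. Proposition 3.1 shows that the same rate in depth persists when the Bayes predictor is nonlinear on each pattern.

## 4 The cost of accuracy for arbitrary architectures

Could another architecture avoid the polynomial term in (8)? To cover all architectures evaluated in finite precision, we consider Boolean circuits. A circuit reads $M$ and $X_{obs}$, rounded and clipped to a fixed-point format of its choice, and outputs a fixed-point number. Its size counts inputs and gates, and it may depend arbitrarily on the model.

In this section, a *model* satisfies Assumption 1, is self-masking, and has $F(x)=\langle\beta,x\rangle$ with $\|\beta\|\le1$ and $\|\mu\|\le1$.

### 4.1 Log-concave masking requires only polynomial size

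**Proposition 4.1 (Finite precision).** *Let $0<\epsilon<1$. If the $g_j$ are log-concave, some circuit of size polynomial in $d$, $1/\nu$ and $1/\epsilon$ has excess risk at most $\epsilon$. If they are Gaussian, a size polynomial in $d$, $1/\nu$ and $\log(1/\epsilon)$ suffices.*

### 4.2 Exponential convergence singles out Gaussian self-masking

Let $s_{g,\nu}(d,\epsilon)$ be the smallest size that suffices for excess risk $\epsilon$ in every model with $g_1=\dots=g_d=g$. Let $\mathrm{per}(n)$ be the circuit complexity of the permanent of $0/1$ matrices of order at most $n$ with at most $n$ ones.

**Proposition 4.2 (All other masking functions are hard).** *Fix $\nu\in(0,1)$ and a measurable $g:\mathbb R\to[0,1]$ that is not Gaussian. There is a constant $C$ such that, for every large $n$ and some $d\le Cn\log^2n$,*
$$s_{g,\nu}\big(d,\,2^{-Cn\log^4n}\big)\ge n^{-C}\,\mathrm{per}(n).$$

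The permanent is #P-complete [26]. Hence, unless #P has polynomial-size circuits, **$s_{g,\nu}$ is polynomially bounded in $d$ and $\log(1/\epsilon)$ if and only if $g$ is Gaussian.**

Under the counting exponential time hypothesis, these permanents cannot be computed in time $2^{o(n/\log n)}$ [6]. If the same holds for circuits, then no $\delta>0$ allows $s_{g,\nu}\le\mathrm{poly}(d)\exp\big((\log\frac1\epsilon)^{1-\delta}\big)$. For probit, logistic or censoring mechanisms, Proposition 4.1 gives $\mathrm{poly}(d)\exp\big(O(\log\frac1\epsilon)\big)$, so the power of $\log\frac1\epsilon$ is then optimal.

### 4.3 Log-concavity cannot simply be dropped

We use the hardness of learning with errors [22], in the following form.

**Assumption 4 (LWE).** Let $k_0=\lceil2\log_2n\rceil$. Draw $s,a_0,\dots,a_{n^2}$ uniformly in $\{0,\dots,2^{k_0}-1\}^n$ and $e_j\sim\mathcal N(0,n^{-2})$, independently. Given the $a_j$, polynomial-size circuits have advantage $o(1)$ in distinguishing the numbers $2^{-k_0}\langle a_j,s\rangle+e_j \bmod 1$ from independent uniform ones.

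**Proposition 4.3 (Self-masking can encrypt the response).** *Under Assumption 4, there are models with $d\to\infty$ and $\mathrm{Var}(Y)\ge\nu\ge d^{-O(1)}$ in which the Bayes risk is $o(\mathrm{Var}(Y))$, whereas every family of polynomial-size circuits has risk at least $(1-o(1))\mathrm{Var}(Y)$.*

Cryptographic obstacles to posterior inference are known for complex priors [11]. Here the prior is Gaussian, and the obstacle comes from one periodic masking function.

## 5 Discussion and conclusion

The approximation theory of NeuMiss networks extends to the standard MNAR models, at a faster rate in depth. Two changes suffice: nonlinear activations on the missing entries, and several channels. Under the stated complexity hypotheses, self-masking has three regimes. Gaussian masking costs a polynomial in $\log(1/\epsilon)$, other log-concave masking costs about a polynomial in $1/\epsilon$, and general masking can be intractable.

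Like (2), our upper bounds concern approximation. The weights and activations are built from the true model, and we do not analyze training. We also leave open the best exponent of $1/\epsilon$, and whether the factor $D$ in (8) can be removed under self-masking.

## Broader Impact

This work is theoretical. It concerns mechanisms that are common in health and survey data. Predictors that exploit MNAR structure infer values that people may have chosen to withhold, which should be weighed before they are deployed.

---

# Supplementary materials

## A Proofs

### A.1 Proof of Proposition 2.1

The pattern in which only $j$ is missing has positive probability. On it, the conditional mean of $X_j$ is $(\log\Lambda)'(\theta)$, where
$$\Lambda(\theta)=\int g_j(x)e^{\theta x-Q_{jj}x^2/2}dx,\qquad\theta=(Q\mu)_j-\sum_{i\ne j}Q_{ji}X_i.$$
Since $X_j$ is not independent of the other features, $\theta$ is a non-constant affine function of $X_{obs}$.

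Suppose that $f^\star$ is almost surely affine on this pattern. As $\beta_j\ne0$, the real-analytic function $x_{obs}\mapsto(\log\Lambda)'(\theta)$ agrees with an affine function on a set of positive Lebesgue measure, hence everywhere. So $\log\Lambda$ is quadratic. By uniqueness of Laplace transforms, $g_j$ is almost everywhere the exponential of a polynomial of degree at most two. Being bounded, it is Gaussian, a contradiction.

Thus $f^\star$ is not affine on each pattern. The predictors that are form a finite-dimensional, hence closed, subspace of $L^2$. ∎

### A.2 Properties of the sampler and of the layers

**Lemma 1 (Quantile maps).** *The function $\phi_j(u,\zeta)$ is nondecreasing and 1-Lipschitz in $u$, and $\sqrt\nu$-Lipschitz in $\zeta$.*

*Proof.* If $\lambda_j$ is a Dirac mass, $\phi_j$ is constant. Otherwise, let $g$ be its log-concave density. The family $\lambda_j^u$ has an increasing likelihood ratio, so its quantiles are nondecreasing in $u$.

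Next, $\phi_j(u,\zeta)-u$ is a quantile of the density proportional to $e^{-w^2/(2\nu)}g(w+u)$. For $w<w'$ and $u<u'$, log-concavity gives
$$g(w+u)\,g(w'+u')\le g(w+u')\,g(w'+u).$$
This second family thus has a decreasing likelihood ratio, and $\phi_j(u,\zeta)-u$ is nonincreasing in $u$. The first claim follows.

By Caffarelli's theorem [5], the monotone transport from a Gaussian law to a law with a log-concave density relative to it is 1-Lipschitz. Applying this to the map $u+\sqrt\nu\zeta\mapsto\phi_j(u,\zeta)$, from $\mathcal N(u,\nu)$ to $\lambda_j^u$, gives the second claim. ∎

**Lemma 2 (Invariance).** *Run (4) from $\bar z_0\sim\pi$, independent of $\omega$. For $t\ge1$, the resulting pair $(\bar z_t,\bar u_t)$ is distributed as $(z,Gz+(\nu G)^{1/2}\xi)$, with $z\sim\pi$ and $\xi$ an independent standard Gaussian vector.*

*Proof.* Let $y=G^{1/2}z+\sqrt\nu\xi$ and $u=G^{1/2}y$. Since $Q+G/\nu=Id/\nu$, the law of $(z,y)$ is proportional to
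$$\exp\Big(-\frac{\|z\|^2-2\langle u,z\rangle+\|y\|^2}{2\nu}\Big)\prod_j\lambda_j(dz_j)\,dy.$$
Given $y$, the $z_j$ are therefore independent with laws $\lambda_j^{u_j}$. Resampling them as $\phi_j(u_j,\zeta_j)$ preserves the law of $(z,u)$. Induction on $t$ concludes. ∎

**Lemma 3 (Convergence of the layers).** *The activations are well defined and 1-Lipschitz, and $\|W\|\le r$. System (5) has a unique solution $(z^*,u^*)$. With $p^*=u^*-(1-c)z^*$,*
$$\|p^{(\ell)}-p^*\|\le r^\ell\|p^*\|,\qquad\|z^{(\ell)}-z^*\|\le r^\ell\|p^*\|/c.$$

*Proof.* Any difference quotient $s$ of $\phi_j(\cdot,\zeta)$ lies in $[0,1]$. The argument of $\chi$ in (6) has difference quotient $1-(1-c)s\in[c,1]$, so it is a 1-Lipschitz bijection of $\mathbb R$. Since $|(1+c)s-1|\le1-(1-c)s$, the function $\chi$ is 1-Lipschitz.

We have $\|A\|\le q$ and $r^2=(1-c)/(1+c)$. Expanding the squares gives, for every vector $v$,
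$$r^2\|(1+c)v-Av\|^2-\|Av-(1-c)v\|^2=\frac{2c}{1+c}\big(q^2\|v\|^2-\|Av\|^2\big)\ge0.$$
The two factors of $W$ commute, so $\|W\|\le r$.

The map $z\mapsto\phi(Az+b,\zeta)$ is a $q$-contraction, so (5) has a unique solution. By (6), $z^*=(p^*+\chi(p^*))/(2c)$. Substituting this into $p^*=(A-(1-c)Id)z^*+b$ yields $p^*=W\chi(p^*)+b'$. Each layer is thus an $r$-contraction with fixed point $p^*$. Finally, $p\mapsto(p+\chi(p))/(2c)$ is $1/c$-Lipschitz. ∎

### A.3 Proof of Proposition 3.1

Let $f_\infty=K^{-1}\sum_t\bar F(z_t^*)$. Given $\widetilde X$, let $(\bar z_t,\bar u_t)$ be the chain of Lemma 2, driven by the same $\omega$. Unless indicated otherwise, expectations are over $\widetilde X$, $\bar z_0$ and $\omega$. We use two facts:

- Averaging $\pi$ over $\widetilde X$ gives the law of $Z$. So each $\bar z_t$ has marginal law $\mathcal N(0,Q^{-1})$, whatever the mechanism.
- System (5) commutes with cyclic shifts of $\omega$. So, given $\widetilde X$, the law of $(z_t^*,u_t^*)$ does not depend on $t$.

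**Bias.** By Lemma 1, for $1\le t\le K$ and with $z_0^*=z_K^*$,
$$\|z_t^*-\bar z_t\|\le\|u_t^*-\bar u_t\|\le q\|z_{t-1}^*-\bar z_{t-1}\|.$$
Hence $\Delta=\|u_K^*-\bar u_K\|$ satisfies
$$\Delta\le q^K\|z_K^*-\bar z_0\|\le q^K\big(\Delta+\|\bar z_K-\bar z_0\|\big).$$
Now $\mathbb E\|\bar z_K-\bar z_0\|^2\le4D$. Moreover, $q^{-K}-1\ge e^{\nu K}-1$, which is at least $\nu K$ and at least $4D/\nu$. Therefore
$$\mathbb E\Delta^2\le\frac{4D}{(e^{\nu K}-1)^2}\le\frac1K.\tag{9}$$
Since $\mathbb E_\omega f_\infty=\mathbb E_\omega\bar F(z_K^*)$ and $f^\star=\mathbb E[\bar F(\bar z_K)\mid\widetilde X]$, we obtain $\mathbb E(\mathbb E_\omega f_\infty-f^\star)^2\le L^2/K$.

**Variance.** Fix $\widetilde X$, and let $z,z'$ solve (5) for two noises $\omega,\omega'$. By Lemma 1,
$$\|z-z'\|\le q\|z-z'\|+\sqrt{\nu q}\,\|\xi-\xi'\|+\sqrt\nu\,\|\zeta-\zeta'\|.$$
Thus $z^*$ is $\sqrt{(2-\nu)/\nu}$-Lipschitz in $\omega$. The readout is $L/\sqrt K$-Lipschitz in $z^*$, so the Gaussian Poincaré inequality gives $\mathrm{Var}_\omega f_\infty\le L^2(2-\nu)/(\nu K)$. Adding the squared bias,
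$$\mathbb E(f_\infty-f^\star)^2\le\frac{2L^2}{\nu K}.\tag{10}$$

**Finite depth.** By Lemma 2, $\bar p=\bar u_K-(1-c)\bar z_K$ is distributed as $(c\,Id-\nu Q)Z+(\nu G)^{1/2}\xi$. Let $\kappa_i\in[1,1/\nu]$ be the eigenvalues of $Q$. As $c^2=\nu(2-\nu)\ge\nu$,
$$\mathbb E\|\bar p\|^2=\sum_i\Big(\frac{(c-\nu\kappa_i)^2}{\kappa_i}+\nu(1-\nu\kappa_i)\Big)=\sum_i\Big(\frac{c^2}{\kappa_i}-2c\nu+\nu\Big)\le2Dc^2.$$
The map $u\mapsto u-(1-c)\phi(u,\zeta)$ is 1-Lipschitz, so $\|p_K^*-\bar p\|\le\Delta$. Using (9) and $1/K\le\nu\le c^2$,
$$\mathbb E\|p^*\|^2\le Kc^2(\sqrt{2D}+1)^2\le6KDc^2,\qquad\mathbb E\|z^*\|^2\le K(\sqrt D+1)^2\le4KD.\tag{11}$$
Lemma 3 then gives $\mathbb E(f_{\ell,K}-f_\infty)^2\le6DL^2r^{2\ell}$. Combining this with (10) through $(x+y)^2\le2x^2+2y^2$ proves (8). ∎

### A.4 Proof of Proposition 3.2

Each $\lambda_j^u$ is a Dirac mass, or a Gaussian law with fixed variance and mean affine in $u$. So $\phi$ is affine in $(u,\zeta)$. Taking expectations in the chain of Lemma 2 shows that $\hat z=\mathbb E[Z\mid\widetilde X]$ satisfies $\hat z=\phi(G\hat z,0)$. Hence $z^*=\hat z$, $\bar F(z^*)=f^\star$ and $p^*=(c\,Id-\nu Q)\hat z$. By Jensen's inequality,
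$$\mathbb E[p^*p^{*\top}]\preceq(c\,Id-\nu Q)^2Q^{-1}\preceq c^2Id,\tag{12}$$
because $(c-\nu\kappa)^2/\kappa\le\max(c^2/\kappa,\nu^2\kappa)\le c^2$ for $\kappa\in[1,1/\nu]$. Lemma 3 gives the first bound.

The linear part of $\chi$ is a diagonal matrix $J_M$ that depends only on $M$, with $\|J_M\|\le1$. Thus
$$z^{(\ell)}-z^*=-\frac1{2c}(Id+J_M)(WJ_M)^\ell p^*,$$
and $f_{\ell,1}-f^\star=\langle v_M,p^*\rangle$ with $\|v_M\|\le\|\beta\|r^\ell/c$. Under MCAR, (12) also holds conditionally on $M$, which gives the second bound. ∎

### A.5 Proof of Proposition 4.1

Choose $\ell$ and $K$ so that (8) is at most $\epsilon/12$. By (11) and Markov's inequality, some $\omega$ gives both $\mathcal E(f_{\ell,K})\le\epsilon/4$ and $\mathbb E[\|p^*\|^2+\|z^*\|^2]\le30Kd$.

By Lemma 3 and the identity $\chi(p^*)=2cz^*-p^*$, the observed entries and the entries of all $p^{(k)}$ and $\chi(p^{(k)})$ are $O(1+\|p^*\|+\|z^*\|)$. Outside an event of probability $\delta$, they are thus bounded by some $R=O(\sqrt{Kd/\delta})$.

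Evaluate (7) in fixed-point arithmetic with step $\eta$. Store each activation of a missing entry as a table of $O(R/\eta)$ values. Since the layers are contractions, the numerical error outside the bad event is at most $\eta\,\mathrm{poly}(\ell,K,d,R,1/\nu)$. Finally, clip the output to $[-B,B]$. As $\mathbb E(f^\star)^4\le\mathbb E\langle\beta,X\rangle^4=O(1)$, the $L^2$ distance from the result to $f^\star$ is at most
$$\sqrt\epsilon/2+\eta\,\mathrm{poly}(\ell,K,d,R,1/\nu)+2B\sqrt\delta+O(1/B).$$
This is at most $\sqrt\epsilon$ for suitable $B$, $1/\delta$ and $1/\eta$, all polynomial in $d/(\nu\epsilon)$.

For Gaussian $g_j$, apply the same argument to Proposition 3.2, using (12) and $\mathbb E\|\hat z\|^2\le d$. Then $K=1$, and the tables are replaced by affine operations on numbers with $O(\log(2d/(\nu\epsilon)))$ digits. ∎

### A.6 Two lemmas on analytic functions

**Lemma 4 (A simple zero).** *If $g:\mathbb R\to[0,1]$ is not Gaussian, there is $\gamma\in(1,1/\nu)$ such that $\Lambda_\gamma(\theta)=\int g(x)e^{\theta x-\gamma x^2/2}dx$ has a simple complex zero.*

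*Proof.* Start from any $\gamma\in(1,1/\nu)$. The function $\Lambda_\gamma$ is entire, not identically zero, and bounded in modulus by a constant times $e^{(\mathrm{Re}\,\theta)^2/(2\gamma)}$. If it had no zero, Hadamard's factorization would make it the exponential of a quadratic, and $g$ would be Gaussian. This step is the argument of [13].

So $\Lambda_\gamma(\theta)=(\theta-\theta_1)^k\Psi(\theta)$ with $k\ge1$ and $\Psi(\theta_1)\ne0$, where $\Psi$ is entire and bounded on vertical strips. For $\xi\sim\mathcal N(0,1)$, we have $\Lambda_{\gamma+s^2}(\theta)=\mathbb E\Lambda_\gamma(\theta+is\xi)$. As $s\to0$, dominated convergence gives, locally uniformly in $w$,
$$s^{-k}\Lambda_{\gamma+s^2}(\theta_1+sw)\longrightarrow\Psi(\theta_1)\,\mathbb E(w+i\xi)^k.$$
The last expectation is the $k$-th Hermite polynomial, whose roots are simple. By Hurwitz's theorem, $\Lambda_{\gamma+s^2}$ has a simple zero for small $s>0$. ∎

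**Lemma 5 (Extrapolation).** *Let $0<\eta\le\varrho$, let $p\ge1$ be an integer, and let $N=2p+1$. Let $\psi$ be analytic with $|\psi|\le2^p$ on the disc $|w|\le8\varrho$. If the values $\psi(i\eta/N)$, $0\le i\le N$, are known to within $2^{-p-1}(11\varrho/\eta)^{-N}$, their Lagrange interpolant is within $2^{-p}$ of $\psi$ on $|w|\le\varrho$.*

*Proof.* With exact values, Hermite's remainder formula on the circle of radius $8\varrho$ bounds the error by $\frac87\,2^p(2/7)^{N+1}\le2^{-p-1}$. Errors in the values are amplified by at most
$$\sum_{i=0}^N\frac{(2\varrho N/\eta)^N}{i!\,(N-i)!}=\frac{(4\varrho N/\eta)^N}{N!}\le(11\varrho/\eta)^N.\qquad∎$$

Thus $p$ digits of $\psi$ follow from $O(p)$ values with $O(p\log(2\varrho/\eta))$ digits each.

### A.7 Proof of Proposition 4.2

We encode a matrix in the mask, and recover its permanent from the Bayes predictors of polynomially many models. Constants depend only on $g$ and $\nu$.

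**Encoding a matrix in a pattern.** The Beneš network with $2^a$ inputs and outputs has $O(a2^a)$ vertices and edges. It realizes every bijection from inputs to outputs by vertex-disjoint paths of length $2a$, computable in polynomial time [17, Section 3.2].

Take such a network with $O(n\log n)$ inputs, and add $n$ row vertices and $n$ column vertices. Join the $i$-th row vertex to $\lfloor n/i\rfloor$ inputs of its own, by paths of length two. Join the $i$-th column vertex to $\lfloor n/i\rfloor$ outputs of its own, by edges. Then replace every edge by a path of length three. The resulting graph $H$ has $d=O(n\log^2n)$ vertices.

Given a matrix with at most $n$ ones, sort its rows and columns by decreasing number of ones. The $i$-th row and column then have at most $n/i$ ones each. So the ones can be routed from their rows to their columns along internally disjoint paths of odd length. Let $V$ consist of these paths and of the vertices of the rows and columns of the matrix.

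Because of the final subdivision, the induced graph $H[V]$ contains no other edge. Replacing an edge by a path of odd length preserves the number of perfect matchings. Hence the permanent equals the number $\mathrm{pm}(V)$ of perfect matchings of $H[V]$. The size of $V$ is even, say $2k$.

**The models.** Take $\gamma$ and a simple zero $\theta_0$ from Lemma 4. Let $\rho$ be the law with density proportional to $g(x)e^{-\gamma x^2/2}$, so that
$$\int e^{\theta_0x}\rho(dx)=0,\qquad\alpha:=\int xe^{\theta_0x}\rho(dx)\ne0.\tag{13}$$
Let $\eta=d^{-3}$. For $\theta,\tau\in[0,\eta]$, take $\beta=\mathbf 1/\sqrt d$ and let $X$ have density proportional to
$$\exp\Big(-\frac\gamma2\|x\|^2+\tau\sum_{ij\in E(H)}x_ix_j+\theta\sum_ix_i\Big).$$
The precision matrix is within $d^{-2}$ of $\gamma\,Id$. For large $d$, Assumption 1 therefore holds and $\|\mu\|\le1$. These models do not depend on the matrix.

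Since $g$ is not almost everywhere constant, there are $B>1$ and a set $S\subset[-B,B]$ of positive measure such that $\int_{-B}^Bg>0$ and $g\le1-1/B$ on $S$. For $x\in S^d$ and independent variables $T_i\sim\rho$, $i\in V$, define
$$P=\sum_{ij\in E(H[V])}T_iT_j+\sum_{\substack{ij\in E(H)\\ i\in V,\ j\notin V}}T_ix_j,\qquad\mathcal Z(\theta,\tau)=\mathbb E\exp\Big(\tau P+\theta\sum_{i\in V}T_i\Big).$$
On the pattern $mis=V$ with observed values $x_{obs}$, formula (3) gives
$$\partial_\theta\log\mathcal Z(\theta,\tau)=\sqrt d\,f^\star-\sum_{j\notin V}x_j.\tag{14}$$

**The permanent as a Taylor coefficient.** We have $|P|\le Cd\sum_i(1+T_i^2)$, and $\rho$ has Gaussian tails. By independence, the following bounds hold for complex $|\tau|\le8\eta$, uniformly in $V$ and $x$:

- If $|\theta|\le8\eta$, the exponent has modulus at most $Cd^{-2}\sum_i(1+T_i^2)$. Hence $\mathcal Z=1+O(1/d)$ and $\partial_\theta\log\mathcal Z=O(d)$.
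- If $|\theta|\le8(|\theta_0|+1)$, then $|\mathcal Z|\le C^d$.

The ratio $\mathcal R(\theta,\tau)=\mathcal Z(\theta,\tau)/\mathcal Z(0,\tau)$ is thus analytic and bounded by $2C^d$ on the second domain.

The coefficient of $\tau^l$ in $\mathcal Z(\theta_0,\tau)$ is $\mathbb E[P^le^{\theta_0\sum_iT_i}]/l!$. By (13), a monomial of $P^l$ contributes nothing unless it contains all $2k$ variables. This is impossible for $l<k$. For $l=k$, the factors must form a perfect matching, and each matching arises $k!$ times. As $\mathcal Z(0,0)=1$,
$$\mathcal R(\theta_0,\tau)=\alpha^{2k}\,\mathrm{pm}(V)\,\tau^k+O(\tau^{k+1})\qquad(\tau\to0).\tag{15}$$

**Recovering the coefficient.** We apply Lemma 5 three times.

1. By (15) and Cauchy's estimate, the integer $\mathrm{pm}(V)$ can be read from any polynomial within $|\alpha|^{2k}\eta^k/4$ of $\mathcal R(\theta_0,\cdot)$ on $|\tau|\le\eta$. With $\varrho=\eta$, this needs $\mathcal R(\theta_0,\tau)$ at $O(d\log d)$ nodes $\tau\in[0,\eta]$, to $O(d\log d)$ digits.
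2. With $\varrho=|\theta_0|+1$, each such value follows from $\mathcal R(\theta,\tau)$ at $O(d\log d)$ nodes $\theta\in[0,\eta]$, to $O(d\log^2d)$ digits.
3. These in turn are obtained by interpolating $\partial_\theta\log\mathcal Z(\cdot,\tau)$ with $\varrho=\eta$, integrating from $0$, and exponentiating. This needs $O(d\log^2d)$ nodes and digits.

The nodes can be fixed independently of $V$ and $x$. Apart from exponentials of bounded numbers, all operations are linear combinations with fixed coefficients of modulus $2^{\mathrm{poly}(d)}$. We hard-wire these coefficients to polynomially many digits, for each $k$. By (14), a circuit of polynomial size computes $\mathrm{pm}(V)$ from the values of $f^\star$ in $\mathrm{poly}(d)$ fixed models, given to $O(d\log^2d)$ digits.

**From excess risk to pointwise accuracy.** For each of these models, take a circuit $f$ of size at most $s_{g,\nu}(d,\epsilon)$ with $\mathcal E(f)\le\epsilon$. The density of $X$ is at least $C^{-d}$ on $[-B,B]^d$. By the choice of $B$ and $S$, after enlarging $C$, the joint density of $(X_{obs},M=m)$ is at least $C^{-d}$ on $S^{obs(m)}$, for every $m$.

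Draw $x$ uniformly in $S^d$. The squared errors at $(x_{obs(m)},m)$, summed over all these models and all $2^d$ patterns, then have expectation at most $2^{O(d)}\epsilon$. Fix an $x$ for which the sum is at most this value, and hard-wire it.

Taking $\epsilon=2^{-C'd\log^2d}$ with $C'$ large provides the required digits for every $V$ at once. Hence $\mathrm{per}(n)\le\mathrm{poly}(d)\,s_{g,\nu}(d,\epsilon)$. Since $d\log^2d=O(n\log^4n)$, the result follows. ∎

### A.8 Proof of Proposition 4.3

**The model.** Indices range over $0\le j\le n^2$, $1\le i\le n$, $0\le k<k_0$ and $1\le l\le n^3$. We start from independent centered Gaussian features, one of which is the response.

| Feature | Standard deviation | Missing |
|---|---|---|
| $Y$ | $n^{-1/4}$ | always |
| $s_i$ | $n$ | always |
| $R_{jik}$ | $n^{10}$ | always |
| $\Gamma_{jik}$ | $n^{20}$ | never |
| $\Xi_{jl}$ | $n^{10}$ | when within $n^{-2}$ of an integer |

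We add the features
$$X^+_{jik}=\Gamma_{jik}+R_{jik}+2^ks_i+e^+_{jik},\qquad X^-_{jik}=-\Gamma_{jik}+R_{jik}+e^-_{jik},$$
$$T_j=Y\mathbb 1_{j=0}-\sum_{i,k}R_{jik}+\sum_l\Xi_{jl}+e'_j.$$
The noises are independent centered Gaussians of variance $n^{-2}/(nk_0+1)$. The $X^\pm_{jik}$ are missing when negative, and the $T_j$ are never missing. The pairs $X^\pm$ imitate multiplication by oblivious transfer [9].

The feature vector is the image of a standard Gaussian vector by a triangular matrix with two diagonal blocks, each itself diagonal. This matrix and its inverse have polynomially bounded entries. Dividing all features by a common polynomial factor thus gives Assumption 1 with $\nu\ge d^{-O(1)}$. We argue in the original scale.

**What is observed.** Let $a_{jik}=\mathbb 1_{\Gamma_{jik}>0}$ and $a_{ji}=\sum_k2^ka_{jik}$. Put
$$R'_{jik}=R_{jik}+a_{jik}2^ks_i+e^\pm_{jik},$$
where $\pm$ is the sign of $\Gamma_{jik}$. With probability $1-o(1)$, in every pair $X^\pm_{jik}$, only the member with that sign is observed, and it equals $|\Gamma_{jik}|+R'_{jik}$.

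On this event, $\widetilde X$ is equivalent, by explicit formulas, to $(\Gamma,R',\widetilde\Xi,T')$. Here $\widetilde\Xi$ is the masked array $\Xi$, and
$$T'_j:=T_j+\sum_{i,k}R'_{jik}-\sum_{l\text{ observed}}\Xi_{jl}=y_j+\sum_{l\text{ missing}}\Xi_{jl},\qquad y_j=Y\mathbb 1_{j=0}+\langle a_j,s\rangle+e_j.$$
The $e_j$ are independent $\mathcal N(0,n^{-2})$ variables, independent of $(Y,s,\Gamma)$. Each $\Xi_{jl}$ is missing with probability $(2+o(1))n^{-2}$. So with probability $1-o(1)$, between $1$ and $3n$ of them are missing for every $j$.

**The Bayes predictor recovers $Y$.** In this paragraph, distances are modulo 1, and $\delta=n^{-1/2}$. With probability $1-o(1)$, every $T'_j$ is within $\delta$ of $Y\mathbb 1_{j=0}+\langle a_j,s\rangle$.

Choose $\hat s\in n^{-4}\mathbb Z^n\cap[0,1)^n$ such that $\langle a_j,\hat s\rangle$ is within $2\delta$ of $T'_j$ for all $j\ge1$. Rounding $s$ modulo 1 shows that such a point exists.

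Given $s$, call a grid point $v$ bad if $\langle a,v-s\rangle$ is farther than $3\delta$ from zero with probability above $\delta$, for uniform $a$. By a union bound, $\hat s$ is bad with probability at most $n^{4n}(1-\delta)^{n^2}+o(1)=o(1)$.

The vector $a_0$ is independent of $(s,\hat s)$. So with probability $1-o(1)$, the representative of $T'_0-\langle a_0,\hat s\rangle$ in $[-\frac12,\frac12)$ differs from $Y$ by at most $4\delta=o(n^{-1/4})$. Clipping this estimate at a slowly growing multiple of $n^{-1/4}$ gives risk $o(\mathrm{Var}(Y))$.

**Small circuits do not.** Condition on $Y$, $s$, $\Gamma$ and the noises. With probability $1-o(1)$, we have $\|s\|_\infty\le n^2$, and $Y$ and all noises are bounded by 1 in absolute value. We make two changes, each of which alters the law of $(Y,\Gamma,R',\widetilde\Xi,T')$ by $o(1)$ in total variation.

1. Replace $R'$ by $R$. This shifts $O(n^4)$ Gaussians of standard deviation $n^{10}$ by $O(n^4)$ each.
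2. Replace each $y_j$ by its fractional part. This is an integer shift of size $O(n^5)$, which we absorb in one missing $\Xi_{jl}$. Given $\widetilde\Xi$, that variable is a Gaussian conditioned on a 1-periodic set of mass at least $n^{-2}$. The shift changes its law by $O(n^5n^{-10}n^2)$, and the sum over $j$ is $O(1/n)$.

After these changes, $s$ matters only modulo 1, where it is uniform up to $o(1)$ in total variation.

We can therefore simulate $(Y,\widetilde X)$ from the samples of Assumption 4. Add $\langle a_j,s'\rangle$ to sample $j$, with $s'$ uniform in $[0,1)^n$, so that the secret becomes uniform modulo 1. Draw $Y$ and add it to sample $0$. Then draw $R$, $\Xi$, and $\Gamma$ with the signs prescribed by the $a_j$. The simulated entries have polynomially bounded densities. Working with polynomially many digits thus reproduces, with probability $1-o(1)$, all the digits that a given polynomial-size circuit reads. If the samples are uniform instead, the simulated $\widetilde X$ is independent of $Y$.

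Rescale so that $\mathrm{Var}(Y)=1$. Suppose that polynomial-size circuits $f$ have risk at most $1-\gamma$, for some $\gamma>0$ and infinitely many $n$. Clip $Y$ and $f$ to a fixed interval, large enough for the clipped $Y$ to have variance at least $1-\gamma/2$. Their squared difference is then bounded. Its mean is at most $1-\gamma+o(1)$ on LWE samples, and at least $1-\gamma/2$ on uniform samples. This gives a distinguisher with constant advantage, whose randomness can be fixed by averaging. It contradicts Assumption 4. ∎

## B Additional results: the factor $d$ under MAR

The proof of (2) in [14] uses $\mathbb E[(X_{obs}-\mu_{obs})(X_{obs}-\mu_{obs})^\top\mid M]=\Sigma_{obs}$. This holds under MCAR, but not under MAR, where (2) itself can fail.

Take $d/2$ independent centered pairs $(X_i,X'_i)$ with variances $1/2$ and covariance $1/4$, so that $\nu=1/4$. Always observe $X_i$, and mask $X'_i$ when $X_i>0$. This mechanism is MAR. Let $F=\sqrt{2/d}\sum_iX'_i$ and $S^{(0)}=Id$.

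On a masked pair, the order-$\ell$ Neumann iterate is $2-2^{-\ell}$ instead of $2$. Hence
$$f^\star-f^\star_\ell=2^{-\ell-2}\sqrt{2/d}\,\sum_i\max(X_i,0).$$
Squaring the mean gives $\mathcal E(f^\star_\ell)\ge4^{-\ell}d/(128\pi)$, whereas the right-hand side of (2) is at most $4$. The Neumann iterates therefore also incur the factor $d$ that appears in Propositions 3.1 and 3.2.
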